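# How far density-preserving quantization extends: sharp limits for unbounded and vanishing densities

Claude

*Autonomous unpublished manuscript*

## Abstract

Alamgir, Lugosi and von Luxburg showed that optimal quantization centers for the length element $p^{1/d}ds$ follow the density $p$, provided $p$ is Lipschitz and bounded away from zero and infinity. We determine how far these bounds can be relaxed in dimension $d\ge2$. Let $\gamma=2(d-1)/(d+2)$.

For almost everywhere continuous densities on a convex body, the conclusion holds whenever $\int p\log^\gamma(e+p)<\infty$. On $\mathbb R^d$ it suffices to add a $\gamma$-th moment of $\log(e+|x|)$. No weaker tail bound suffices: along a subsequence, all but a vanishing fraction of the centers can collapse to one point or escape to infinity. In particular, for such densities on a convex body, finite entropy guarantees density preservation if and only if $d\le4$.

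We also treat Lipschitz densities on a convex body that may vanish, with distances measured in the same length element. The worst-case dispersion of $K$ optimal centers has exact order $K^{-1/d}(\log K)^{\gamma/2}$. The worst-case number of nearest neighbors needed to connect them is $K^{d/(d+1)+o(1)}$, instead of a constant.

**Keywords:** vector quantization, density-based distance, kNN graph, lower bounds

## 1. Introduction

A quantizer summarizes a distribution by $K$ centers. For the squared Euclidean error, optimal centers have a density proportional to $p^{d/(d+2)}$, so they misrepresent the data density $p$ (Graf and Luschgy, 2000). Alamgir, Lugosi and von Luxburg (2014), cited below as ALvL, remove this bias by measuring lengths with the weight $p^{1/d}$. The resulting PD-distance is the continuum counterpart of the shortest path distance in unweighted kNN graphs (Alamgir and von Luxburg, 2012). ALvL give three guarantees for its optimal centers. They follow $p$, they have dispersion $O(K^{-1/d})$, and a bounded number of nearest neighbors connects them.

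All three guarantees assume a compact domain and $0<p_{\min}\le p\le p_{\max}<\infty$. This excludes even Gaussian mixtures. Which densities does the method really preserve? The question is delicate because $p$ determines both the measure and the metric. A peak of very small mass can be a long tube in the PD-distance, and a region of low density is a shortcut.

Earlier work on high-resolution quantization starts from a given space and imposes conditions on the measure. Gruber (2004), on whom ALvL rely, treats compact subsets of Riemannian manifolds. Iacobelli (2016) and Aydın and Iacobelli (2024) treat complete manifolds under moment conditions that involve curvature or covering growth. The PD-metric of a Gaussian is already incomplete. Aydın (2025) obtains bounds in metric measure spaces in terms of the masses of small balls, and the limit distribution of the centers for rectifiable measures in Euclidean space. Graf, Luschgy and Pagès (2012) study individual Euclidean cells. To our knowledge, none of this work gives a condition on the size of $p$ alone for the PD-problem.

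We find the exact condition of this kind. A logarithmic moment of order
$$\gamma=\frac{2(d-1)}{d+2}$$
suffices for almost everywhere continuous densities on a convex body or on $\mathbb R^d$ (Theorem 2). This covers Gaussian mixtures, integrable power singularities, and the multivariate Cauchy distribution. Conversely, every tail bound that fails to imply this moment admits a counterexample (Theorem 7). The counterexamples defeat every constant-factor approximation of the optimum. On a convex body they also defeat the kNN graph algorithm itself (Theorem 9).

Zeros of the density are thus harmless for the first guarantee. They do affect the other two. We determine the loss in dispersion up to a constant (Theorem 10) and the loss in sparsity up to a factor $K^{o(1)}$ (Theorem 11). Both worst cases occur for Lipschitz densities with a single zero.

Our positive results concern the exact PD-distance. We do not prove consistency of the sample-based algorithm under the weaker assumptions.

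The upper bounds borrow classical tools. Lemma 4 uses Hedberg's (1972) splitting of a Riesz potential and is a relative of the borderline Sobolev embeddings of Fusco, Lions and Sbordone (1996). The covering by sets of equal weight in Lemma 5 follows Birman and Solomyak (1967) and Solomyak (1994). The counterexamples are assembled from the thin-necked dumbbells familiar in spectral geometry.

## 2. Definitions and formal setup

Throughout, $d\ge2$, and $\mathcal X$ is either $\mathbb R^d$ or a convex body, that is, a compact convex set with nonempty interior. A probability density $p:\mathcal X\to[0,\infty)$ is *admissible* if it is Borel and continuous at Lebesgue-almost every point. We write $P$ for its distribution and $\xi$ for a random point with law $P$.

The *PD-length* of a rectifiable curve in $\mathcal X$ is $\int p^{1/d}ds$. The *PD-distance* $D(x,y)$ is the infimum of the PD-lengths of curves from $x$ to $y$. Set
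$$\Phi(A)=\int D(x,A)^2\,dP(x),\qquad V_K=\inf_{A\subset\mathcal X,\ |A|=K}\Phi(A).$$

**Definition 1 (Following a density)** *Sets $A_K$ of size $K$ follow $p$ if $|A_K\cap S|/K\to P(S)$ for every Borel set $S$ whose boundary has Lebesgue measure zero.*

Some restriction on $S$ is necessary, as $S=\bigcup_KA_K$ shows.

Closed Euclidean balls and PD-balls are denoted by $B(x,r)$ and $B_D(x,r)$. The volume of a region $U$ is $|U|$, and $\eta_d=|B(0,1)|$. Positive constants $c,C$ may change from line to line, and $\asymp$ denotes equality up to such constants. We put $L(t)=\log(e+t)$. The exponent $\gamma$ enters through the identities
$$\frac{d-1-\gamma}{d}=\frac\gamma2,\qquad \gamma\Big(1+\frac2d\Big)=2-\frac2d. \tag{1}$$

We use Zador's theorem for a cube $U$ (Graf and Luschgy, 2000, Theorem 6.2). There is a constant $Q_d\in(0,\infty)$ such that, as $N\to\infty$,
$$\min_{A\subset U,\ |A|\le N}\int_U\operatorname{dist}(x,A)^2dx=(Q_d+o(1))\,|U|^{1+2/d}N^{-2/d}. \tag{2}$$

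## 3. Quantization under a logarithmic moment

**Theorem 2 (A logarithmic moment suffices)** *Let $p$ be admissible, and assume*
$$\mathbb E\,L(p(\xi))^\gamma+\mathbb E\,L(|\xi|)^\gamma<\infty. \tag{3}$$
*Then $K^{2/d}V_K\to Q_d$. Every sequence with $|A_K|=K$ and $\Phi(A_K)\le(1+o(1))V_K$ follows $p$.*

Where $p$ is nearly constant, (2) applies. The main task is to show that the rest of the domain can be served cheaply by few centers.

### 3.1. The cost of an irregular region

**Lemma 3 (Averaging over segments)** *Let $U$ be a convex body of diameter at most $\Delta$, let $x\in U$, and let $f\ge0$ be Borel. Then*
$$\int_U\Big(\int_{[x,z]}f\,ds\Big)dz\le\frac{\Delta^d}{d}\int_Uf(y)\,|x-y|^{1-d}dy.$$

**Proof** Use polar coordinates around $x$. A ray with direction $\theta$ and length $R\le\Delta$ in $U$ contributes
$$\int_0^Rt^{d-1}\int_0^tf(x+s\theta)\,ds\,dt\le\frac{\Delta^d}d\int_0^Rf(x+s\theta)\,ds.$$
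Now integrate over $\theta$. ■

Put $w=1+p$ and $\psi=wL(w)^\gamma$. The next lemma does not use the normalization of $p$.

**Lemma 4 (One center)** *Let $U\subset\mathcal X$ be a convex body of diameter at most $\Delta$ with $|U|\ge\kappa\Delta^d$. Suppose $m=\int_U\psi<\infty$. Then all $a$ in a subset of $U$ of positive volume satisfy*
$$\int_UD(x,a)^2p(x)\,dx\le C(d,\kappa)\,m^{1+2/d}.$$

**Proof** Since $\psi\ge1$, we have $\Delta^d\le Cm$. Define
$$I(x)=\int_Uw(y)^{1/d}|x-y|^{1-d}dy.$$
Join $x$ to $a$ by two segments through $z$, and average over $z\in U$. Lemma 3 gives
$$D(x,a)\le C\,(I(x)+I(a)).$$
By Fubini's theorem and Hölder's inequality, the mean of $I$ over $U$ is at most $C\Delta|U|^{-1/d}m^{1/d}\le Cm^{1/d}$. Choose any $a$ at which $I$ is at most twice its mean. It remains to prove $\int_UI^2w\le Cm^{1+2/d}$.

Let $M$ be the Hardy–Littlewood maximal function of $w1_U$. For $x$ with $M(x)<\infty$, set
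$$Z=Z(x)=1+\Delta^dM(x)/m,\qquad\delta=\Delta Z^{-1/d}.$$
Write $s=|x-y|$ and split $I(x)$ into three parts.

* The points with $s\le\delta$ contribute at most $C\delta M(x)^{1/d}\le Cm^{1/d}$. This follows by summing over dyadic shells and using Jensen's inequality.
* The points with $w(y)\le\Delta/s$ contribute at most $C\int_0^\Delta(\Delta/s)^{1/d}ds\le C\Delta\le Cm^{1/d}$.
* At the remaining points, $w\le\psi\,L(\Delta/s)^{-\gamma}$. By Hölder's inequality and $\gamma<d-1$, they contribute at most
$$Cm^{1/d}\Big(\int_\delta^\Delta L(\Delta/s)^{-\gamma/(d-1)}\frac{ds}s\Big)^{(d-1)/d}\le Cm^{1/d}(\log Z)^{(d-1-\gamma)/d}.$$

By (1), we obtain $I^2\le Cm^{2/d}L(Z)^\gamma$. Distinguishing the cases $Z\le w^4$ and $Z>w^4$ shows that
$$wL(Z)^\gamma\le C\,(\psi+Z^{1/2}).$$
The weak type inequality for $M$ gives $|\{Z>1+t\}|\le C\Delta^d/t$. Hence $\int_UZ^{1/2}\le C\Delta^d\le Cm$, and the claim follows. ■

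**Lemma 5 (Small sets are cheap)** *Assume (3). There are a constant $C$ and a finite, absolutely continuous measure $\mu\ge P$ on $\mathcal X$ with the following property. If $E$ is closed and $\mu(E)<\varepsilon$, then for all small $h>0$ some set $A$ satisfies*
$$|A|\le C\varepsilon h^{-d},\qquad\int_ED(x,A)^2dP\le C\varepsilon h^2.$$

**Proof** First let $\mathcal X$ be a convex body, and take $d\mu=\psi\,dx$. By convexity,
$$|\mathcal X\cap B(x,r)|\ge cr^d\qquad(x\in\mathcal X,\ r\le\operatorname{diam}\mathcal X). \tag{4}$$
Around each $x\in E$ choose a ball of $\mu$-measure $h^d$. By (4), its radius is $O(h)$. For small $h$, all these balls therefore lie in a neighborhood of $E$ of measure less than $\varepsilon$.

Besicovitch's covering theorem gives a subfamily that covers $E$ with overlap bounded in terms of $d$. It has at most $C\varepsilon h^{-d}$ members. By Lemma 4, one center serves each member at cost at most $Ch^{d+2}$.

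For $\mathcal X=\mathbb R^d$, use the inversion $\iota(x)=x/|x|^2$ and the density
$$p^*(y)=|y|^{-2d}p(\iota y). \tag{5}$$
The inversion carries $P$ to $p^*dy$ and preserves the PD-length of curves avoiding the origin. Moreover,
$$L(p^*(\iota x))\le L(p(x))+2d\,L(|x|).$$
By (3), the first part of the proof thus applies on the unit ball $B$ to both $p$ and $p^*$. Apply it to $E\cap B$ and to $\iota(E\setminus\operatorname{int}B)\cup\{0\}$, respectively, and pull the second measure and center set back by $\iota$.

The pullback is legitimate because Lemma 4 allows $a\ne0$. For $x\ne0$, almost all of the two-segment paths in its proof then avoid the origin. ■

### 3.2. Proof of Theorem 2

Fix $\varepsilon\in(0,1)$ and a Borel set $S$ with null boundary. Apply Vitali's covering theorem at the continuity points of $p$ in a large ball. This gives finitely many disjoint closed cubes $U_i\subset\mathcal X$, each inside $S$ or disjoint from it, such that
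$$\mu\Big(\mathcal X\setminus\bigcup U_i\Big)<\varepsilon,\qquad 1-\varepsilon\le\sum p_i^-|U_i|\le\sum p_i^+|U_i|\le1+\varepsilon.$$
Here $p_i^-$ and $p_i^+$ are the infimum and supremum of $p$ on $U_i$.

*Upper bound.* Place $\lceil p_i^+|U_i|h^{-d}\rceil$ centers in $U_i$ as in (2). As $h\to0$, this cube costs at most $(Q_d+o(1))p_i^+|U_i|h^2$. Serve $\mathcal X\setminus\bigcup\operatorname{int}U_i$ by Lemma 5. In total we use at most $(1+C\varepsilon)h^{-d}$ centers, at cost at most $(Q_d+C\varepsilon)h^2$. Since $\varepsilon$ is arbitrary, $\limsup K^{2/d}V_K\le Q_d$.

*Lower bound.* Let $A_K$ be any sets of size $K$. For $x\in U_i$,
$$D(x,A_K)\ge(p_i^-)^{1/d}\operatorname{dist}\big(x,(A_K\cap U_i)\cup\partial U_i\big).$$
Replace $\partial U_i$ by a net with $o(K)$ points and mesh $o(K^{-1/d})$. Let $N_i$ be the size of this net plus $|A_K\cap U_i|$.

The replacement changes the distance function by $o(K^{-1/d})$. By (2), the new distance function has $L^2(U_i)$-norm at least $cK^{-1/d}$, so the relative change of the norm is $o(1)$. Consequently,
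$$\Phi(A_K)\ge(Q_d-o(1))\sum_i(p_i^-|U_i|)^{1+2/d}N_i^{-2/d}.$$

Pass to a subsequence on which $|A_K\cap S|/K\to\theta$, and write $\sigma=P(S)$. Apply Hölder's inequality separately to the cubes inside and outside $S$, and then let $\varepsilon\to0$. This gives
$$\liminf K^{2/d}\Phi(A_K)\ge Q_d\left(\frac{\sigma^{1+2/d}}{\theta^{2/d}}+\frac{(1-\sigma)^{1+2/d}}{(1-\theta)^{2/d}}\right),$$
where $0/0$ is read as $0$. By strict convexity of $t^{1+2/d}$, the bracket is at least $1$, with equality only for $\theta=\sigma$. Together with the upper bound, this proves both assertions. ■

The continuity assumption cannot simply be deleted. On $[0,1]^d$, take a relatively open set $O$ of volume less than $1/2$ that contains every segment with rational endpoints. Let $p=\beta$ on $O$ and $p=2\beta$ elsewhere. Then $D(x,y)=\beta^{1/d}|x-y|$, so the optimal centers follow the normalization of $p^{d/(d+2)}$ (Graf and Luschgy, 2000, Theorem 7.5).

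## 4. The moment condition cannot be weakened

### 4.1. Tubes

Under the density $\rho^d|x|^{-d}$, an annulus with radius ratio $e^T$ becomes a cylinder of radius $\rho$ and length $\rho T$. Its mass is only of order $\rho^dT$. We use a Lipschitz version of this example.

For a point $z$ and parameters $R,\rho>0$ and $T\ge2$, define the *tube*
$$\tau(x)=\rho^d\Big(\min\{(Re^{-T})^{-d},\,|x-z|^{-d}\}-R^{-d}\Big)_+.$$
Its *ball* is $B(z,R)$, its *core* is $B(z,Re^{-T})$, and its *length* is $\ell=\rho T$.

**Lemma 6 (Geometry of a tube)** *The tube has mass $d\eta_d\rho^dT$ and Lipschitz constant at most $d\rho^d(Re^{-T})^{-d-1}$. For the weight $\tau^{1/d}$, every radius of its ball has length at most $2\ell$. Every curve from the core to the boundary of the ball has length at least $\ell/4$.*

**Proof** The mass and the Lipschitz constant follow by integration and differentiation. We have $\tau^{1/d}\le\rho\min\{e^T/R,\,1/|x-z|\}$, so a radius has length at most $\rho(T+1)$. For $Re^{-T}\le|x-z|\le R/e$ we have $\tau^{1/d}\ge\rho/(2|x-z|)$, so a crossing has length at least $\rho(T-1)/2$. ■

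### 4.2. Collapse of the centers

The first moment in (3) is finite exactly when $\int_1^\infty t^{\gamma-1}\,\mathbb P(\log p(\xi)>t)\,dt<\infty$, and likewise for the second. The next theorem shows that this integral test is exact as a condition on tails.

**Theorem 7 (Every weaker tail bound fails)** *Let $G:[0,\infty)\to[0,1]$ be nonincreasing with $G(t)\to0$, and suppose*
$$\int_1^\infty t^{\gamma-1}G(t)\,dt=\infty.$$
*In each of the following cases there are a density $p$ and integers $K_j\to\infty$ with $V_{K_j}<\infty$, such that the conclusion holds for all sets $A_j$ with $|A_j|=K_j$ and $\Phi(A_j)=O(V_{K_j})$.*

1. *$\mathcal X$ is any convex body with $0$ in its interior. The density is bounded away from zero, is locally Lipschitz off $0$, and satisfies $\mathbb P(\log p(\xi)>t)\le G(t)$ for large $t$. The fraction of $A_j$ in any neighborhood of $0$ tends to one.*
2. *$\mathcal X=\mathbb R^d$. The density is positive, bounded and locally Lipschitz, and satisfies $\mathbb P(\log|\xi|>t)\le G(t)+e^{-t}$ for large $t$. The fraction of $A_j$ in any bounded set tends to zero.*

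The idea is to attach many tubes with a heavy bulb at the far end, each of which demands a center of its own. Tubes of different shapes are tuned so that leaving any one of them empty incurs the same penalty.

**Proof** We start from a background density $q$. In Part 1 it is uniform on $\mathcal X$. In Part 2 it is proportional to $\min\{1,|x|^{-2d}\}$, and we invert the construction at the end. We add functions of total mass at most $1/2$ to $\beta q$, where $\beta\in[1/2,1]$ normalizes the sum. All estimates are uniform in $\beta$.

*Step 1: available masses.* Set
$$T_i=2^i,\qquad g_i=\tfrac12G(4dT_i),\qquad m_i=g_i-g_{i+1}.$$
The hypothesis gives $\sum g_iT_i^\gamma=\infty$. Since $g_i=\sum_{l\ge i}m_l$, exchanging the sums gives $\sum m_iT_i^\gamma=\infty$. This remains true after discarding finitely many initial indices and all indices with $m_i<e^{-T_i}$. We use only the remaining indices.

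*Step 2: construction.* At stage $j=2,3,\dots$ choose a finite block $I_j$ of indices beyond the earlier blocks. We require $T_i\ge j^2$ on $I_j$ and
$$W_j^{1+2/d}\ge j^3H_j^2,\qquad\text{where } W_j=\sum_{i\in I_j}m_iT_i^\gamma. \tag{6}$$
The number $H_j\ge1$ is specified in Step 3 and depends only on earlier stages. Then choose a small $h_j>0$ and put
$$n_i=\lceil m_iT_i^\gamma h_j^{-d}\rceil,\qquad b_i=\frac{m_i}{n_i},\qquad N_j=\sum_{i\in I_j}n_i,\qquad v_j=j^{-2/d}h_j^{d+2}.$$
We take $h_j$ so small that all $n_i\ge2j$ and, for $j>2$,
$$N_jv_j\le N_{j-1}v_{j-1}/j. \tag{7}$$

For $i\in I_j$, place $n_i$ disjoint closed balls of radius $R_i=ce^{-2T_i}n_i^{-1/d}$ in the shell $e^{-2T_i}<|x|<2e^{-2T_i}$. Different shells are disjoint. In each ball add two functions:

* a tube with $T=T_i$ and mass $b_i/j$;
* a radial cone function of mass $b_i(1-1/j)$ whose support is the core.

We have $b_i\asymp h_j^dT_i^{-\gamma}$, and the tube has length $\ell_i\asymp(b_i/j)^{1/d}T_i^{1-1/d}$. Using (1), $T_i\ge j^2$ and $m_i\ge e^{-T_i}$, we get
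$$b_i\ell_i^2\asymp v_j,\qquad b_i^{2/d}\le C\ell_i^2/j,\qquad R_i^d\le b_i/j.$$
Thus the core has mass $\asymp b_i$ and PD-diameter at most $Cb_i^{1/d}$. The rest of the ball has mass at most $Cb_i/j$, and the whole ball has PD-diameter at most $C\ell_i$. With Lemma 6, this yields two facts about a ball of stage $j$.

**(F1)** If its midpoint is a center, it contributes at most $Cv_j/j$ to $\Phi$.

**(F2)** If it contains no center, it contributes at least $cv_j$.

*Step 3: a good quantizer.* Let $Y$ be $\mathcal X$ minus the open balls of all stages $l\ge j$. On $Y$, the density is bounded in terms of the earlier stages. A segment between points of $Y$ can be rerouted along the boundaries of the removed balls, which increases its Euclidean length by a factor of at most $\pi/2$.

Hence, for each $n\ge2$, some $n$ points of $Y$ are within PD-distance $H_jn^{-1/d}$ of all of $Y$, where $H_j$ depends only on earlier stages. In Part 2 we cover the exterior of the unit ball separately. By (5), it is equivalent to a punctured ball with constant density.

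Set $K_j=N_j+\lceil N_j/j\rceil$. Use the midpoints of the stage $j$ balls and $\lceil N_j/j\rceil$ such points of $Y$. A point in a later ball with index $i$ is within $C\ell_i$ of $Y$. By (F1),
$$V_{K_j}\le C\frac{N_jv_j}j+CH_j^2\Big(\frac j{N_j}\Big)^{2/d}+C\sum_{l>j}N_lv_l\le C\frac{N_jv_j}j.$$
The last step uses (6), (7) and $N_jh_j^d\ge W_j$.

By (F2), a set of cost $O(V_{K_j})$ leaves only $O(N_j/j)$ balls of stage $j$ empty. A fraction $1-O(1/j)$ of its $K_j$ centers therefore lies in these balls, and the balls converge to the origin.

*Step 4: tails.* On shell $i$ we have $p\le Ce^{3dT_i}\le e^{4dT_i}$. For large $t$, the added functions account for at least half of $p$ on $\{p>e^t\}$. Therefore
$$\mathbb P(\log p(\xi)>t)\le2\sum_{i:\,4dT_i>t}m_i\le G(t).$$
This proves Part 1.

For Part 2, pass to the density $p^*$ in (5). The background is invariant under inversion, and $|x|^{2d}p(x)\le Ce^{-dT_i}$ on shell $i$. So $p^*$ extends to a positive, bounded, locally Lipschitz density. For large $t$, its mass outside $B(0,e^t)$ is at most
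$$Ce^{-dt}+\sum_{i:\,2T_i>t}m_i\le e^{-t}+G(t).$$

Both $p$ and $p^*$ are uniformly bounded on a sequence of spheres shrinking to $0$. Curves can therefore avoid $0$ at arbitrarily small extra cost, and $\iota$ is a PD-isometry off the origin. A center at the origin for $p^*$ can be moved slightly with negligible change in cost. The conclusion of Step 3 now becomes escape to infinity. ■

**Corollary 8 (Entropy suffices exactly up to dimension four)** *Let $\mathcal X\subset\mathbb R^d$ be a convex body, $d\ge2$. Asymptotically optimal centers follow $p$ for every admissible $p$ of finite differential entropy if and only if $d\le4$.*

**Proof** On a bounded domain, finite entropy is equivalent to $\mathbb EL(p(\xi))<\infty$. If $d\le4$, then $\gamma\le1$ and Theorem 2 applies. If $d\ge5$, then $\gamma>1$, and Theorem 7 applies to the integrable function $G(t)=\min\{1,t^{-\gamma}\}$. ■

### 4.3. Collapse in unweighted kNN graphs

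The algorithm of ALvL forms the symmetric, unweighted kNN graph on $n$ independent samples. It selects $K$ vertices, the medoids, that minimize the sum of squared shortest path distances $D_{sp}$ to the nearest selected vertex.

**Theorem 9 (The graph algorithm also fails)** *The density in Part 1 of Theorem 7 can be chosen together with sample sizes $\nu_j\ge K_j^4$ so that the following holds for $n=\nu_j$ and $k=\lceil\sqrt n\rceil$. With probability tending to one, every optimal set of $K_j$ medoids has a fraction $1-o(1)$ of its points within Euclidean distance $o(1)$ of the origin.*

These parameters satisfy the growth conditions in Theorem 8 of ALvL.

**Proof** First fix $K$ and a positive Lipschitz density $f$ on $\mathcal X$. In this paragraph and the next, $D$, $\Phi$ and $V_K$ refer to $f$. Let $n\to\infty$ and set $\epsilon=(k/n)^{1/d}$. By (4), uniform continuity, Chernoff's inequality and a union bound, the following hold with probability tending to one:

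* the kNN radius of every sample point $x$ lies between $c\epsilon f(x)^{-1/d}$ and $C\epsilon f(x)^{-1/d}$;
* every point of $\mathcal X$ is within distance $o(\epsilon)$ of a sample point.

Here $c$ and $C$ depend only on $\mathcal X$.

Every edge then has PD-length at most $C\epsilon$. Conversely, cut a nearly shortest curve into pieces whose PD-length is a small multiple of $\epsilon$, and move the cut points to nearby samples. This gives a path in the graph. Thus, for all pairs of vertices,
$$cD\le\epsilon D_{sp}\le CD+C\epsilon.$$
The functions $D(\cdot,A)^2$ are uniformly bounded and equicontinuous, so their empirical means converge uniformly. Compare the medoids with the samples nearest to an optimal set of centers. Since $V_K>0$, with probability tending to one all optimal medoid sets satisfy $\Phi(A)\le CV_K$. The constant does not depend on $f$.

Now take $f=p_j$, the normalized density obtained by stopping the construction after stage $j$. Steps 2 and 3 above apply to $p_j$ as well. Choose $\nu_j\ge K_j^4$ so large that, with probability at least $1-1/j$ under $p_j$, every optimal medoid set has a fraction $1-O(1/j)$ in the balls of stage $j$.

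Finally, start the next block so far out that all later stages together have mass at most $1/(j\nu_j)$. Samples of size $\nu_j$ from $p$ and $p_j$ can then be coupled to agree with probability at least $1-1/j$. ■

## 5. Dispersion when the density vanishes

From now on $\mathcal X$ is a convex body and $p$ is continuous. Then $D$ is a continuous pseudometric, and optimal center sets exist. Define
$$\operatorname{disp}(A)=\max_{x\in\mathcal X}D(x,A).$$
For densities bounded away from zero, the proof of Theorem 9 in ALvL gives dispersion $O(K^{-1/d})$. Without that bound, the exponent $\gamma$ appears again.

**Theorem 10 (Sharp dispersion)** *Let $A_K$ denote any optimal set of $K$ centers.*

1. *For every continuous density there is $C$ such that $\operatorname{disp}(A_K)\le CK^{-1/d}(\log K)^{\gamma/2}$ for all large $K$.*
2. *There is a Lipschitz density with exactly one zero such that $\operatorname{disp}(A_K)\ge cK^{-1/d}(\log K)^{\gamma/2}$ for all large $K$.*

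The lower bound uses tubes that are long but too light to deserve a center. The proof is in Appendix A.

### 5.1. Consequences for graph downsampling

Let $k^*(A)$ be the least $k$ for which the symmetric $k$-nearest neighbor graph on $A$, with respect to $D$, is connected. Our bounds hold for any rule for breaking ties. Theorem 10 of ALvL bounds $k^*(A_K)$ independently of $K$, which is what makes their downsampled graphs sparse. One zero of the density can destroy this property.

**Theorem 11 (Sharp exponent for connectivity)** *Let $A_K$ denote any optimal set of $K$ centers.*

1. *For every Lipschitz density there is $C$ such that $k^*(A_K)\le CK^{d/(d+1)}(\log K)^3$ for all large $K$.*
2. *For every positive sequence $\varepsilon_K\to0$, there is a Lipschitz density with exactly one zero such that $k^*(A_K)\ge\varepsilon_KK^{d/(d+1)}$ for infinitely many $K$.*

The example has two large groups of centers. Each group has small PD-diameter, and a tube separates them. The proof is in Appendix B. By Theorem 2, the centers in the examples of Theorems 10 and 11 still follow $p$.

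## Appendix A. Proof of Theorem 10

Write $h=K^{-1/d}$, and assume that $0$ is an interior point of $\mathcal X$. The *cells* of a center set form a measurable partition of $\mathcal X$ according to the nearest center. The first lemma is an exchange argument of the kind used by Gruber (2004) and by Graf, Luschgy and Pagès (2012).

**Lemma 12 (The value of a center)** *For large $K$, every optimal set $A$ satisfies*
$$\Phi(A)-\Phi(A\cup\{x\})\le C_*h^{d+2}\qquad(x\in\mathcal X), \tag{8}$$
$$\Phi(A\setminus\{a\})-\Phi(A)\ge c_*h^{d+2}\qquad(a\in A). \tag{9}$$
*The constants and the threshold for $K$ depend only on $\mathcal X$, an upper bound for $p$, and a positive lower bound for $p$ on a fixed cube.*

**Proof** Partition $\mathcal X$ into at most $K/2$ pieces of PD-diameter at most $Ch$. This shows in particular that $\Phi(A)\le Ch^2$.

For $x\notin A$, at least $K/2$ points of $A\cup\{x\}$ share a piece with another such point. One of them, $a$, has a cell on which the integral of $h^2+D(\cdot,a)^2$ against $P$ is at most $Ch^2/K$. Deleting $a$ and reassigning its cell to a center in the same piece costs at most $Ch^{d+2}$. Optimality of $A$ gives (8).

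The fixed cube contains a subcube of side $ch$ whose interior has no center. Add its midpoint to $A\setminus\{a\}$. On a ball around this midpoint, with radius a sufficiently small multiple of $h$, the squared distance to the centers drops by at least $ch^2$. The total gain is at least $ch^{d+2}$, and optimality gives (9). ■

The next lemma is a form of the classical capacity estimate for a ring.

**Lemma 13 (Mass of a PD-ball)** *There is $c>0$ such that $P(B_D(x,r))\ge c\,r^dL(1/r)^{1-d}$ for all $x\in\mathcal X$ and $0<r\le\max D$.*

**Proof** Put $F=B_D(x,r)$. We may assume $P(F)\le1/2$, so that $|\mathcal X\setminus F|\ge1/(2\max p)$. Each segment from $x$ to a point outside $F$ has PD-length at least $r$ within $F$.

Apply Lemma 3 to $p^{1/d}1_F$ and split the resulting integral at distance $\delta$ from $x$. With $\Delta=\operatorname{diam}\mathcal X$, Hölder's inequality gives
$$r\le C\delta+CP(F)^{1/d}\big(\log(\Delta/\delta)\big)^{(d-1)/d}.$$
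Take $\delta$ to be a sufficiently small multiple of $r$. ■

*Proof of Part 1.* Let $r=D(x,A_K)=\operatorname{disp}(A_K)$. Adding $x$ lowers the squared distance by at least $r^2/3$ throughout $B_D(x,r/3)$. By (8) and Lemma 13,
$$r^{d+2}\le Ch^{d+2}L(1/r)^{d-1}.$$
Either $r\le h$ or $L(1/r)\le C\log K$. In both cases $r\le Ch(\log K)^{\gamma/2}$.

*Proof of Part 2.* For $j\ge j_0$, with $j_0$ large, let $\tau_j$ be a tube with
$$|z_j|=e^{-j},\qquad R_j=e^{-j}/4,\qquad T=j,\qquad\rho_j=e^{-4j}.$$
Set $p=\beta|x|^{4d}+\sum_j\tau_j$, where $\beta>0$ normalizes the sum. The tubes have disjoint balls and, by Lemma 6, uniformly bounded Lipschitz constants. Thus $p$ is Lipschitz and vanishes only at $0$. The $j$-th ball has mass at most $C\rho_j^dj$ and PD-diameter at most $C\ell_j$, where $\ell_j=\rho_jj$.

Suppose $\operatorname{disp}(A_K)<\ell_j/20$, and let $a$ be a center nearest to $z_j$. Its cell lies within PD-distance $\ell_j/10$ of $z_j$, and hence in the open $j$-th ball by Lemma 6. A boundary point of this ball is within $\ell_j/20$ of a different center. Deleting $a$ therefore costs at most $C\rho_j^{d+2}j^3$.

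This contradicts (9) if $\rho_j^{d+2}j^3\le c_1h^{d+2}$ for a small constant $c_1$. For large $K$, the least $j\ge j_0$ with this property satisfies $j\asymp\log K$ and $\rho_j^{d+2}j^3\asymp h^{d+2}$. Consequently,
$$\operatorname{disp}(A_K)\ge\ell_j/20\ge c\,h\,j^{1-3/(d+2)}\ge c\,h(\log K)^{\gamma/2}.\qquad■$$

## Appendix B. Proof of Theorem 11

*Proof of Part 1.* Let $r=Ch(\log K)^{\gamma/2}$ bound the dispersion. The closed sets $B_D(a,r)$, $a\in A_K$, cover the connected set $\mathcal X$. Joining all pairs of centers at PD-distance at most $2r$ therefore gives a connected graph. It suffices to bound the number of centers within $2r$ of a given center.

Deleting a center costs at most $9r^2$ times the mass of its cell. By (9), each cell has mass at least $ch^{d+2}/r^2$. Hence
$$k^*(A_K)\le Cr^2h^{-d-2}\max_aP(B_D(a,3r)). \tag{10}$$

We claim that $P(B_D(a,t))\le Ct^{d/(d+1)}$ for $t\le1$. Put $f=p^{1+1/d}$. Since $p$ is Lipschitz, differentiation along curves gives $|f(x)-f(y)|\le C_0D(x,y)$. There are two cases.

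* If $f(a)\le4C_0t$, then $p\le Ct^{d/(d+1)}$ on $B_D(a,t)$, and the claim follows.
* Otherwise $p\asymp p(a)$ on $B_D(a,2t)$. Then $B_D(a,t)$ lies in a Euclidean ball of radius $Ct\,p(a)^{-1/d}$, so its mass is at most $Ct^d$.

Substituting the claim into (10) and using $\gamma/2<1$ proves Part 1.

*Proof of Part 2.* The density will have the form $\beta q$ plus added functions. Here $0\le q\le1$, and $q=1$ on a fixed cube away from the origin. The added functions have sum at most $1$ and total mass at most $1/2$. Thus $\beta$ lies between two fixed positive constants, and $c_*,C_*$ in Lemma 12 are fixed in advance.

We choose large constants $\lambda,\lambda',T$ in this order, with $T\ge\lambda'$. The constants in Steps 2 and 3 do not depend on them.

*Step 1: construction.* For $j\ge j_0$, take $|z_j|=e^{-j}$ and $R_j=e^{-j}/8$. The balls $B(z_j,2R_j)$ are disjoint. Choose a large $K_j$. Suppressing the index $j$, set
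$$h=K^{-1/d},\qquad u=\lambda h,\qquad s=u^{d/(d+1)},\qquad\ell=\lambda'u,\qquad\rho=\ell/T\le u.$$

Add the tube with parameters $z,R,T,\rho$. In the interior of its core, add $N$ cones $(s-|x-y|)_+$ with disjoint supports. Add another $N$ such cones in the interior of the shell $R\le|x-z|\le2R$. For $K_j$ large, we can take
$$N\ge c\,(Re^{-T}/s)^d\ge\varepsilon_KK^{d/(d+1)},$$
because $s^{-d}$ is a constant multiple of $K^{d/(d+1)}$. Taking the $K_j$ large and increasing also makes each tube $1$-Lipschitz and ensures the required bounds on height and total mass.

Choose $q$ radial, piecewise linear and positive off the origin. Let it decrease so fast towards the origin that it is Lipschitz and $\beta q\le\rho_j^d$ on $B(z_j,2R_j)$. The resulting density is Lipschitz and has exactly one zero. Fix $j$ and an optimal set of $K_j$ centers.

*Step 2: two groups of centers.* On the support of a cone, $p\le3s$. If this support contained no center, adding its midpoint would gain at least $cs^{d+1}(s^{1+1/d})^2=cu^{d+2}$. For large $\lambda$ this contradicts (8). So the core and the shell each contain at least $N$ centers.

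Leaving a cone costs PD-length at most $Cu$. Within the core, or within the shell, any two points outside the cones can be joined at cost $C\rho$ by detouring along the boundaries of the cones. Both regions therefore have PD-diameter at most $C_1u$.

Let $\Sigma=\partial B(z,R)$, and call $\{x\in\mathcal X:|x-z|\ge R\}$ the *exterior*. By Lemma 6, the PD-distance $g$ between the core and the exterior satisfies $\ell/4\le g\le C\ell$. Choose $\lambda'$ so that $C_1u<g/4$.

*Step 3: a gap.* Suppose a center $a$ is farther than $g/4$ from both the core and the exterior. Every point of the core has a closer center. So does every exterior point $y$: we have $D(y,a)\ge D(y,\Sigma)+g/4$, while the shell centers are within $D(y,\Sigma)+C_1u$ of $y$.

The cell of $a$ thus lies in the annulus between the core and $\Sigma$. This annulus has mass at most $C\rho^dT$, and all its points are within $C\ell$ of a center in the core. Deleting $a$ costs at most
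$$C\rho^dT\ell^2=C(\lambda\lambda')^{d+2}\,T^{1-d}\,h^{d+2}.$$
For large $T$ this contradicts (9). Every center is therefore either *inner*, meaning within $g/4$ of the core, or *outer*, meaning within $g/4$ of the exterior.

*Step 4: disconnection.* Centers of different types are at least $g/2$ apart. An inner center is at distance less than $g/2$ from all centers in the core. An outer center inside $\Sigma$ is at distance less than $g/2$ from all centers in the shell. A center $a$ in the exterior is within $D(a,\Sigma)+C_1u$ of all centers in the shell, and at least $D(a,\Sigma)+3g/4$ from every inner center.

So each center has at least $N-1$ other centers of its own type that are strictly closer than every center of the other type. The $(N-1)$-nearest neighbor graph is disconnected, and
$$k^*(A_{K_j})\ge N\ge\varepsilon_{K_j}K_j^{d/(d+1)}.\qquad■$$
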